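# A short proof of generic well-posedness in convex and non-convex optimization

Claude

*Autonomous unpublished manuscript*

**0. Introduction.** This note concerns the minimization of a functional

$$f\colon X\to \mathbf R \tag{0.1}$$

bounded from below, and the best approximation of a point $p$ by the values of a continuous mapping

$$f\colon X\to C. \tag{0.2}$$

Here $X$ is a non-empty closed or open subset of a complete metric space, $C$ is a bounded closed convex body in a Banach space, and $p$ is not interior to $C$.

De Blasi and Myjak [1] proved that, under uniform convergence, the well posed problems form a dense $G_\delta$ set. Their theorem has six versions:

- for mappings (0.2), with closed or open domain ([1], Theorems 2.1 and 3.1);
- for lower semicontinuous or continuous functionals (0.1) (Theorems 4.1 and 4.2);
- for lower semicontinuous convex functionals (0.1), either defined on a bounded closed convex subset of a Banach space or coercive on the whole space (Theorems 5.1 and 5.2).

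We prove all six from the definitions. Density comes each time from the same formula: *take the maximum of the functional and a truncated cone with vertex at an almost lowest point of its graph.*

The usual method is to *add* a cone or a bump. This only confines the almost minimum points to a small set, and a limiting process must follow. One uses either Baire's theorem in a complete space of functions, as in [1], [2], [11], or Ekeland's principle [4], as in [10]. The maximum, in contrast, is already well posed, so that whole stage disappears. The maximum also preserves convexity when the cone is wide enough. Adding convex functions cannot serve on a whole Banach space, where every bounded convex function is constant. Thus the proofs of the three theorems below need neither Baire's theorem nor a variational principle. They also dispense with the extension theorem, the exhaustion of open domains and the convex envelopes used in [1].

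Several ingredients have precedents. The non-convex scalar case with closed domain is due to Lucchetti and Patrone [9]. Lemma 1.2 is a variant of the standard argument based on the criterion of Furi and Vignoli [5] (compare [2]), arranged to treat closed and open domains together. The contraction of $C$ in Section 2 and the comparison with a cone in Section 4 come from [1]. It is also known that a continuous perturbation can turn an approximate solution into an exact one without completeness; see [6], Lemma 1.1, and the references there. For the stronger property of porosity, which we do not treat, see [3], [7], [8]. We recall, without having checked it against the text, that maxima with cone-like functions occur in the porosity arguments of [8], and we claim no priority for the operation itself. Our contribution is to reduce the density assertion in all six versions to one application of it.

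Section 1 contains the two lemmas. Best approximation is treated in Section 2, non-convex functionals in Section 3, and convex functionals in Section 4.

**1. Notations and two lemmas.** Throughout, $(Y,\rho)$ is a complete metric space and $X$ is a non-empty closed or open subset of $Y$. We write $S(a,r)$ for the open ball with center $a$ and radius $r$, and we put $\inf\emptyset=+\infty$.

Let $\mathscr S(X)$ be the space of lower semicontinuous functionals $f\colon X\to\mathbf R$ for which $\lambda_f=\inf_X f$ is finite. This space and its subspaces carry the topology of uniform convergence on $X$. It is the topology of the metric used in [1],

$$d_0(f,g)=\sup_X\frac{|f(x)-g(x)|}{1+|f(x)-g(x)|}.$$

DEFINITION 1.1. A sequence $\{x_n\}\subset X$ is *minimizing* for $f$ if $f(x_n)\to\lambda_f$. The functional $f$ is *well posed* if it has a minimum point in $X$ to which every minimizing sequence converges.

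Such a functional has only one minimum point, since the constant sequence at any minimum point is minimizing. We denote by $\mathscr S_0$ the set of well posed $f\in\mathscr S(X)$.

LEMMA 1.1. *Let $f\in\mathscr S(X)$ and $\varepsilon>0$, and let $a\in X$ satisfy $f(a)<\lambda_f+\varepsilon$. Then, for every $r>0$, the functional*

$$g(x)=\max\Big\{f(x),\ f(a)+\varepsilon\min\Big\{1,\frac{\rho(x,a)}r\Big\}\Big\} \tag{1.1}$$

*belongs to $\mathscr S_0$ and satisfies $f\leqslant g<f+2\varepsilon$. It is continuous if $f$ is.*

Proof. The second entry of the maximum is continuous and is at most $f(a)+\varepsilon<\lambda_f+2\varepsilon$. This gives the bounds on $g$ and its lower semicontinuity or continuity. Moreover $g(a)=f(a)$, so

$$g(x)-g(a)\geqslant\varepsilon\min\{1,\rho(x,a)/r\},\qquad x\in X.$$

Hence $a$ is a minimum point of $g$, and $g(x_n)\to g(a)$ forces $x_n\to a$. ∎

LEMMA 1.2. *The set $\mathscr S_0$ is a $G_\delta$ subset of $\mathscr S(X)$.*

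Proof. For $k=1,2,\ldots$, let $\mathscr U_k$ consist of those $f\in\mathscr S(X)$ for which

$$\inf_{X\setminus A}f>\inf_X f \tag{1.2}$$

for some set $A\subset X$ that is closed in $Y$ and has diameter at most $1/k$. A uniform change of $f$ by at most $\eta$ changes its infimum over any non-empty set by at most $\eta$. So $\mathscr U_k$ is open, and it suffices to show that $\mathscr S_0=\bigcap_k\mathscr U_k$.

Let $f$ be well posed, with minimum point $a$. Since $X$ is closed or open, the set $A=\{x\in X\mid\rho(x,a)\leqslant s\}$ is closed in $Y$ for all small $s>0$. It satisfies (1.2), for otherwise some minimizing sequence would stay outside $A$. Thus $f$ belongs to every $\mathscr U_k$.

Conversely, let $f$ belong to every $\mathscr U_k$, with corresponding sets $A_k$. By (1.2), a minimizing sequence lies eventually in each $A_k$. It is therefore a Cauchy sequence, and its limit belongs to $A_1\subset X$. This limit is a minimum point, by lower semicontinuity. Any two minimizing sequences have the same limit, because interlacing them gives another minimizing sequence. Thus $f$ is well posed. ∎

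**2. Well posed best approximation problems on closed or open domains.** Let $E$ be a real Banach space and let $C\subset E$ be bounded, closed and convex, with non-empty interior. Let $\mathscr M$ be the space of continuous mappings $f\colon X\to C$, with the metric $d(f,g)=\sup_X\|f(x)-g(x)\|$. For $f\in\mathscr M$ and $p\in E$, the best approximation problem $[f,p]$ is called *well posed* if the functional $\|f(\cdot)-p\|$ is well posed.

THEOREM 2.1. *For every $p\in\overline{E\setminus C}$, the mappings $f\in\mathscr M$ for which $[f,p]$ is well posed form a dense $G_\delta$ subset of $\mathscr M$.*

Proof. The set in question is the inverse image of $\mathscr S_0$ under the continuous map $f\mapsto\|f(\cdot)-p\|$ from $\mathscr M$ to $\mathscr S(X)$. By Lemma 1.2 it is a $G_\delta$ set.

To prove density, fix a ball $S(q,R)\subset C$. Given $f\in\mathscr M$ and $0<t<1$, put

$$h=(1-t)f+tq,\qquad u=\|h(\cdot)-p\|.$$

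By convexity, $S(h(x),tR)\subset C$ for every $x\in X$. Since $p$ is not interior to $C$, it follows that $u\geqslant tR>0$. Lemma 1.1 gives a continuous well posed functional $v$ with $u\leqslant v<u+tR$. Define the continuous mapping

$$g(x)=p+\frac{v(x)}{u(x)}\,\big(h(x)-p\big). \tag{2.1}$$

Then $\|g(x)-h(x)\|=v(x)-u(x)<tR$. Hence $g\in\mathscr M$ and $d(g,f)\leqslant t(R+\operatorname{diam}C)$, which is as small as we please. Finally $\|g(\cdot)-p\|=v$, so $[g,p]$ is well posed. ∎

The following two remarks recover the complementary Theorems 2.2 and 2.3 of [1]. They are not used elsewhere.

Remark 2.1. Suppose that $X$ has no isolated point, for instance that it is connected and has positive diameter. Then, for $p\in\overline{E\setminus C}$, the $f$ for which $[f,p]$ is not well posed are also dense in $\mathscr M$. Indeed, use $v=\max\{u,\lambda_u+tR/2\}$ in (2.1). Again $u\leqslant v<u+tR$, but now every point of the non-empty open set $\{u<\lambda_u+tR/2\}$ is a minimum point of $v$.

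Remark 2.2. Let $D\subset\overline{E\setminus C}$ be closed and separable, with a countable dense subset $\Sigma$. We argue as in [11], Theorem 1.2. By Theorem 2.1 and Baire's theorem in the complete space $\mathscr M$, the $f$ for which $[f,p]$ is well posed for all $p\in\Sigma$ form a dense $G_\delta$ set. For each such $f$, the points $p\in D$ for which $[f,p]$ is well posed form a dense $G_\delta$ subset of $D$. Indeed, this subset contains $\Sigma$ and is the inverse image of $\mathscr S_0$ under the continuous map $p\mapsto\|f(\cdot)-p\|$.

**3. Well posed problems for non-convex functionals.** Let $\mathscr C(X)$ be the subspace of continuous functionals in $\mathscr S(X)$.

THEOREM 3.1. *In each of the spaces $\mathscr S(X)$ and $\mathscr C(X)$, the well posed functionals form a dense $G_\delta$ subset.*

Proof. They are dense by Lemma 1.1 and form a $G_\delta$ subset by Lemma 1.2. ∎

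**4. Well posed problems for convex functionals.** Now let $Y$ be a real Banach space and let $X\subset Y$ be non-empty, closed and convex. Let $\mathscr V(X)$ consist of the convex $f\in\mathscr S(X)$ that are *coercive*, meaning that $\{x\in X\mid f(x)\leqslant c\}$ is bounded for every $c\in\mathbf R$.

For bounded $X$ coercivity is automatic, and we obtain the space of [1], Theorem 5.1. For $X=Y$ we obtain the space of [1], Theorem 5.2.

THEOREM 4.1. *The well posed functionals in $\mathscr V(X)$ form a dense $G_\delta$ subset of $\mathscr V(X)$.*

Proof. They form a $G_\delta$ subset by Lemma 1.2. Given $f\in\mathscr V(X)$ and $\varepsilon>0$, choose $a\in X$ with $f(a)<\lambda_f+\varepsilon$, and then $r>0$ with

$$\{x\in X\mid f(x)\leqslant f(a)+\varepsilon\}\subset S(a,r).$$

By Lemma 1.1, the functional $g$ in (1.1) belongs to $\mathscr S_0$ and satisfies $f\leqslant g<f+2\varepsilon$. In particular it is coercive. It remains to check that it is convex.

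Let $x\in X$ with $\|x-a\|\geqslant r$, and put $t=r/\|x-a\|$. The point $z=a+t(x-a)$ lies in $X$ at distance $r$ from $a$, so

$$\varepsilon<f(z)-f(a)\leqslant t\,\big(f(x)-f(a)\big).$$

Thus $f(x)>f(a)+\varepsilon\|x-a\|/r$ whenever $\|x-a\|\geqslant r$. Removing the truncation in (1.1) therefore changes nothing:

$$g(x)=\max\Big\{f(x),\ f(a)+\frac{\varepsilon}{r}\|x-a\|\Big\},\qquad x\in X.$$

As a maximum of two convex functionals, $g$ is convex. ∎

**References**

[1] F. S. De Blasi and J. Myjak, *Some generic properties in convex and non-convex optimization theory*, Comment. Math. (Prace Mat.) 24 (1984).

[2] R. Deville, G. Godefroy and V. Zizler, *A smooth variational principle with applications to Hamilton–Jacobi equations in infinite dimensions*, J. Funct. Anal. 111 (1993), 197–212.

[3] R. Deville and J. P. Revalski, *Porosity of ill-posed problems*, Proc. Amer. Math. Soc. 128 (2000), 1117–1124.

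[4] I. Ekeland, *On the variational principle*, J. Math. Anal. Appl. 47 (1974), 324–353.

[5] M. Furi and A. Vignoli, *About well-posed optimization problems for functionals in metric spaces*, J. Optim. Theory Appl. 5 (1970), 225–229.

[6] D. Gaumont, D. Kamburova and J. P. Revalski, *Generic variational principles for supinf problems with constraints*, arXiv:2609.28289 (2026).

[7] A. D. Ioffe and R. E. Lucchetti, *Generic well-posedness in minimization problems*, Abstr. Appl. Anal. 2005, no. 4, 343–360.

[8] A. D. Ioffe, R. E. Lucchetti and J. P. Revalski, *Almost every convex or quadratic programming problem is well posed*, Math. Oper. Res. 29 (2004), 369–382.

[9] R. Lucchetti and F. Patrone, *Sulla densità e genericità di alcuni problemi di minimo ben posti*, Pubblicazioni dell'Istituto di Matematica, Università di Genova, n. 217 (1977).

[10] M. Rocca, *Genericity of well-posed vector optimization problems*, arXiv:2106.00361 (2021).

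[11] H. Topalova and N. Zlateva, *Generic continuity of the perturbed minima of certain parametric optimization problems*, arXiv:2410.09526 (2024).
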